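# Two critical dimensions for the sieve profile estimator in the single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wavelet sieve profile estimator of the best single index direction, with sample size $n$ and sieve dimension of order $m$. Andresen [1] bounds the error of its Fisher and Wilks expansions by $m^{5/2}/\sqrt n$, and by $m^{7/2}/\sqrt n$ under model bias. Tying some coefficients at the ends of the index range, we obtain $m^{3/2}/\sqrt n$ in both cases. This is the exact order of the Fisher error in every model that meets our assumptions, and its leading term is an explicit degenerate U-statistic. Once this term is added to the score, both expansions and asymptotic normality persist for $m=o(n^{2/5})$. For $m\asymp n^{2/5}$ no choice of score restores the expansions, and the estimator converges to the maximizer of a stationary Gaussian field with parabolic drift. The required smoothness of the link drops from $2$ to $5/4$, and from $14/3$ to $3/2$ under model bias.

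*AMS Subject Classification:* Primary 62G08. Secondary 62F12, 62G20.

## 1 Estimating the best single direction

Consider i.i.d. observations
$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with regressors in the closed unit ball $B\subset\mathbb R^p$, $p\ge2$. The first step of projection pursuit [8] looks for the minimizer $\theta^*$ of
$$R(\theta)=E\big(g(X)-E[g(X)\mid X^\top\theta]\big)^2,\qquad \theta\in\Theta=\{|\theta|=1,\ \theta_1\ge0\}.$$
Write $U=X^\top\theta^*$, $f(u)=E[g(X)\mid U=u]$ and $e(x)=g(x)-f(x^\top\theta^*)$. The single index model is the case $e=0$. Otherwise we speak of model bias.

Ichimura [11] proved root-$n$ normality of a kernel profile estimator, under bandwidth conditions of the type $nb^{3+\delta}\to\infty$, and Ichimura and Lee [12] allow model bias. Kuchibhotla and Patra [14] obtain efficiency with smoothing splines. For regression splines with $m$ knots, Wang and Yang [19] prove normality under model bias when $g\in C^4$ and $n^{1/6}\ll m\ll n^{1/5}(\log n)^{-2/5}$. The recent kernel likelihood expansion of Xu et al. [20] requires $nb^5\to\infty$ for the bandwidth of the link.

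The closest work is Andresen [1], which derives finite sample Fisher and Wilks expansions from the general theory of [3]. Critical dimensions for that theory are exhibited in [2, 3] on specially constructed functionals. The sharper general results of Spokoiny [17] concern contrasts whose random part is linear in the parameter, which is not the case here. Our aim is to find the critical dimensions of the single index problem itself.

Let $\phi\in C^3$ be a Daubechies scaling function with support $[0,L]$, and put $\phi_k(u)=\phi(mu-k)$ for $-m-L<k<m$. For dyadic $m$ these functions span on $[-1,1]$ the wavelet sieve of [1]. Set
$$\tau=m^{4/3}/n,\qquad \lambda=m\tau^{2/(p+1)}.$$
We divide the indices into blocks $K_1,\dots,K_J$ of consecutive integers. If $\lambda\le1$, each index is a block. Otherwise we cut between $k-1$ and $k$ whenever $m-|k|=\lceil\lambda i^{2/(p+1)}\rceil$ for an integer $i\ge1$. Let $b_j=\sum_{k\in K_j}\phi_k$ and $\mathcal V_m=\operatorname{span}(b_1,\dots,b_J)$. The estimator $\tilde\theta$ is any maximizer over $\Theta$ of
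$$\breve L(\theta)=-\tfrac12\min_{v\in\mathcal V_m}\sum_{i=1}^n\big(Y_i-v(X_i^\top\theta)\big)^2 .$$
We write $\breve L(\theta,\theta')=\breve L(\theta)-\breve L(\theta')$.

**Remark 1.1.** The density of $X^\top\theta$ vanishes at $\pm1$, so the outer basis functions may see no data. In [1] this effect is set aside: the sample is truncated to a ball, but the Gram matrix is bounded from below using the untruncated design (Remarks 1.2 and 6.5 there). The blocks deal with it, and they alter the sieve only within distance $C(m\tau)^{2/(p-1)}$ of $\pm1$. Nothing is tied if $m^{(3p+11)/6}\le n$. This covers $m\le n^{1/5}$ for $p\le6$, and $m\le n^{6/17}$ for $p=2$. The norm constraint on the coefficients used in [1] is not needed; see Remark 5.1.

For a link of smoothness $\alpha$, and with $\beta=\min(\alpha-1,1)$, the results compare as follows.

| | [1], $e=0$ | here, $e=0$ | [1], $e\ne0$ | here, $e\ne0$ |
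|---|---|---|---|---|
| error of the Fisher expansion | $m^{5/2}/\sqrt n$ | $m^{3/2}/\sqrt n$, exact | $m^{7/2}/\sqrt n$ | $m^{3/2}/\sqrt n$, exact |
| sieve bias | $m^{-\alpha-1/2}$ | $m^{-\alpha-\beta}+\tau$ | $m^{1-\alpha}$ | $m^{-\alpha}+\tau$ |
| smoothness required | $\alpha>2$ | $\alpha>5/4$ | $\alpha>14/3$ | $\alpha>3/2$ |
| limit laws | $m=o(n^{1/5})$ | $m=O(n^{2/5})$ | none | $m=O(n^{2/5})$ |

We expand the profile contrast along the least favourable curve, in the spirit of Severini and Wong [16]. What remains is essentially a degenerate U-process $W$ of size $\sqrt m$ that varies on the scale $1/m$. Its gradient, of order $m^{3/2}$, competes with the score, of order $\sqrt n$. Its Hessian, of order $m^{5/2}$, competes with the information, of order $n$. These two comparisons give the two critical dimensions.

That a degenerate U-statistic can inflate the variance of an undersmoothed semiparametric estimator is known from Cattaneo, Crump and Jansson [5] and Cattaneo, Jansson and Newey [6]. Their estimators are explicit, whereas here the U-statistic is itself a function of the parameter.

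## 2 Main results

### 2.1 Assumptions

Let $P_m$ be the orthogonal projection of $L^2(\mathbb R)$ onto the closed span of $\phi(m\cdot-k)$, $k\in\mathbb Z$. The following four conditions are called $(\mathcal A)$.

**(Cond$_X$)** $X$ has a density $p_X$ that is Lipschitz and strictly positive on $B$.

**(Cond$_f$)** For some $\alpha>1$, the link $f$ extends to a compactly supported Lipschitz function in the Sobolev space $H^{1+\beta}(\mathbb R)$, and $\|f-P_mf\|_{L^2(\mathbb R)}\le Cm^{-\alpha}$ for the values of $m$ considered.

**(Cond$_\varepsilon$)** $\varepsilon$ is independent of $X$, centered, of variance $\sigma^2>0$, and $E\exp(c|\varepsilon|)<\infty$ for some $c>0$.

**(model bias)** $g$ is Lipschitz, $\theta_1^*>0$, and $R(\theta)-R(\theta^*)\ge c|\theta-\theta^*|^2$ on $\Theta$.

Constants $c,C>0$ may depend on $\phi$, on $p$ and on the quantities in $(\mathcal A)$, but not on $n$, $m$ or the confidence parameter $\mathtt x$.

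**Remark 2.1.** For the observations retained in [1], the assumptions made there imply $(\mathcal A)$, except that $g$ is only declared continuous. Smoothness of $g$ is, however, used in the proof of Lemma 6.5 of [1]. If $e=0$ and $f$ is not constant, the quadratic growth of $R$ is automatic; see Section 6.1.

### 2.2 Some important objects

Let $d=p-1$, let the columns of $Q$ be an orthonormal basis of $\theta^{*\perp}$, and put $x_\perp=Q^\top x$. We use the coordinates
$$\theta_h=\cos|h|\,\theta^*+\sin|h|\,Qh/|h|,\qquad h\in\mathbb R^d .$$
Let $\mathcal H=\{|h|\le\pi:\theta_h\in\Theta\}$, and write $\tilde\theta=\theta_{\tilde h}$ with $\tilde h\in\mathcal H$.

For a function $H$ on $B$, let $\Pi_hH$ be the $v\in\mathcal V_m$ that minimizes $E(H(X)-v(X^\top\theta_h))^2$. Define
$$f_h=\Pi_hg,\qquad F_h(x)=f_h(x^\top\theta_h),\qquad R_m(h)=E\big(g(X)-F_h(X)\big)^2 .$$
The sieve target is $\theta_m^*=\theta_{h^*}$, where $h^*$ minimizes $R_m$ on $\mathcal H$. The symbols $\nabla$ and $\partial$ refer to $h$, and primes to the argument of a univariate function.

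Let $\psi_h(x)$ be the vector of a basis of $\mathcal V_m$ evaluated at $x^\top\theta_h$. Put
$$G_h=E\psi_h\psi_h^\top,\qquad z_i(h)=(Y_i-F_h(X_i))\psi_h(X_i),\qquad W(h)=\frac1n\sum_{i\ne j}z_i(h)^\top G_h^{-1}z_j(h).$$
The process $W$ does not depend on the basis. With $I_m=\frac12\nabla^2R_m(h^*)$ and $\breve D_m^2=nI_m$, the linear and the quadratic score are
$$\xi_m=\breve D_m^{-1}\sum_{i=1}^n(Y_i-F_{h^*}(X_i))\nabla F_{h^*}(X_i),\qquad \chi_m=\tfrac12\breve D_m^{-1}\nabla W(h^*).$$

**Remark 2.2.** The score in [1] contains $\varepsilon_i$ in place of the full residual. Under model bias the rest of the residual contributes at the same order and has to be kept.

For the limits, write $x=(u,x_\perp)$ and let $D=x_\perp\,\partial/\partial u-u\,\partial/\partial x_\perp$. Define
$$\zeta=Dg+e\,D\log p_X,\qquad \dot F=f'(U)X_\perp-E[\zeta\mid U],\qquad V=\sigma^2+e^2,$$
$$I=\tfrac12E[\dot F\zeta^\top+\zeta\dot F^\top],\qquad \Sigma=E[V\dot F\dot F^\top].$$
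If $e=0$, then $I=E[f'(U)^2\operatorname{Cov}(X_\perp\mid U)]$ and $\Sigma=\sigma^2I$.

Let $A(y)=\int\phi(t+y)\phi(t)\,dt$. Let $V_0(u),V_1(u),V_2(u)$ be the conditional expectations of $V$, $VX_\perp$ and $VX_\perp X_\perp^\top$ given $U=u$. Put
$$\mathcal C(s)=2\int_{-1}^1\sum_{k\in\mathbb Z}\Big(E\big[VA(k+s^\top X_\perp)\mid U=u\big]\Big)^2du,$$
$$\Gamma=\int_{-1}^1\Big(\|\phi'\|_{L^2}^2V_0V_2-\sum_{k\in\mathbb Z}A'(k)^2\,V_1V_1^\top\Big)du .$$
Finally, $\mathbb W$ is the centered stationary Gaussian field on $\mathbb R^d$ with covariance function $\mathcal C$.

### 2.3 Properties of the estimator

Set
$$\ell=\mathtt x+\log n,\qquad r^2=1+\frac{m^3}n,\qquad \Diamond=C\,\frac{m^{4/3}\sqrt\ell+m\ell r^2}{\sqrt n}.$$

**Proposition 2.1.** *Assume $(\mathcal A)$. Let $\mathtt x\ge1$ and, with a sufficiently large constant $C_0$,*
$$m\ge\max(C_0,\ell),\qquad C_0\,m^{5/2}\sqrt\ell\le n. \tag{2.1}$$
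*Then $h^*$ is unique and the eigenvalues of $I_m$ lie in $[c,C]$. With probability at least $1-\mathrm e^{-\mathtt x}$, the estimator exists, $|\xi_m|\le C\sqrt{\mathtt x}$, $|\chi_m|\le C\sqrt{\mathtt xm^3/n}$, and*
$$\big|\breve D_m(\tilde h-h^*)-\xi_m-\chi_m\big|\le\Diamond, \tag{2.2}$$
$$\Big|2\breve L(\tilde\theta,\theta_m^*)-|\xi_m+\chi_m|^2\Big|\le C\big(|\xi_m+\chi_m|+\Diamond\big)\Diamond. \tag{2.3}$$
*If moreover $\log^3n\le m\le n^{1/3}$, both bounds hold with $\chi_m$ deleted and $\Diamond$ replaced by $C\sqrt{\mathtt xm^3/n}$.*

No undersmoothing is required here, and model bias affects only the constants. To pass to the true direction, let $a(m)=m^{-\alpha-\beta}$ if $e=0$, and $a(m)=m^{-\alpha}$ otherwise.

**Proposition 2.2.** *Under the same conditions, $|h^*|\le C(a(m)+\tau)$. The expansions of Proposition 2.1 hold with $\tilde h$ and $\breve L(\tilde\theta,\theta^*)$ in place of $\tilde h-h^*$ and $\breve L(\tilde\theta,\theta^*_m)$, once $C\sqrt n\,a(m)$ is added to the error term.*

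The next result shows that the order $\sqrt{m^3/n}$ cannot be improved, and describes the estimator beyond $n^{1/3}$.

**Proposition 2.3.** *Assume $(\mathcal A)$. Then $I,\Sigma,\Gamma$ are positive definite. If $m/\log^3n\to\infty$ and $m=o(n^{2/5})$, then*
$$\sqrt{n/m^3}\,\big(\breve D_m(\tilde h-h^*)-\xi_m\big)\Rightarrow\mathcal N(0,I^{-1/2}\Gamma I^{-1/2}). \tag{2.4}$$
*If in addition $\sqrt n\,a(m)=o(r)$, then*
$$\Big(\Sigma+\frac{m^3}n\Gamma\Big)^{-1/2}\sqrt n\,I\tilde h\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad 2\breve L(\tilde\theta,\theta^*)=n\,\tilde h^\top I\tilde h+o_P(r^2). \tag{2.5}$$

At the second critical dimension the profile contrast ceases to be locally quadratic.

**Proposition 2.4.** *Assume $(\mathcal A)$ and $m^{5/2}/n\to\kappa\in(0,\infty)$. Almost surely the function*
$$s\mapsto\kappa\big(\mathbb W(s)-\mathbb W(0)\big)-s^\top Is$$
*has a unique maximizer $\hat s\ne0$, with maximal value $\hat\Lambda>0$, and*
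$$\Big(m\tilde h,\ \frac{m^2}n\,2\breve L(\tilde\theta,\theta^*)\Big)\Rightarrow(\hat s,\hat\Lambda).$$
*No sequence of random vectors $\eta_n$ satisfies both $\sqrt n\,I^{1/2}\tilde h=\eta_n+o_P(r)$ and $2\breve L(\tilde\theta,\theta^*)=|\eta_n|^2+o_P(r^2)$.*

**Corollary 2.5.** *Assume $(\mathcal A)$, $m=O(n^{2/5})$ and $\sqrt n\,a(m)\to0$. Then $\sqrt n\,\tilde h\Rightarrow\mathcal N(0,I^{-1}\Sigma I^{-1})$ if and only if $m^3/n\to0$. For $e=0$ the same condition is necessary and sufficient for $2\breve L(\tilde\theta,\theta^*)/\sigma^2$ to be asymptotically chi-square with $p-1$ degrees of freedom.*

**Remark 2.3.** The conditions $\sqrt n\,a(m)\to0$ and $m^3/n\to0$ are compatible when $\alpha>5/4$ and $e=0$, and when $\alpha>3/2$ in general. We do not claim that these two values are optimal. Weak convergence under model bias was left open in Remark 2.15 of [1].

## 3 Technical peculiarities

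From now on $m$ is large and $m^{5/2}\le Cn$, so that $m\tau\le Cm^{-1/6}$. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the norm of $L^q(P)$, and $\|\cdot\|=\|\cdot\|_2$. A univariate function $v$ is identified with $v(U)$. Any partial derivative of order $k$ in $h$ is denoted by $\partial^k$.

### 3.1 Choice of basis

Define
$$t_k=\frac{1+|m-|k||}m,\qquad \omega_k=\frac{t_k^{d/2}}m,\qquad \delta_j=\frac{|K_j|}m,\qquad w_j=\sum_{k\in K_j}\omega_k .$$
Let $S_j$ be the union of the supports of $\phi_k$, $k\in K_j$. It has length at most $C\delta_j$ and meets only boundedly many other $S_i$. We fix the basis
$$\psi_h(x)=\big(w_j^{-1/2}b_j(x^\top\theta_h)\big)_{j\le J},\qquad J\le2m+L .$$
For $v=\sum c_k\phi_k$ put
$$N(v)^2=m^2\sum_k\omega_k(c_{k+1}-c_k)^2,\qquad \operatorname{var}_j(v)=\sum_{k\in K_j}|c_{k+1}-c_k|,$$
where the difference at the last index is omitted. A positive sequence is *tempered* if $y_i/y_j\le C(1+|i-j|)^C$ for all $i,j$. Products and powers of tempered sequences are tempered.

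**Lemma 3.1.** *The following statements hold uniformly in $h$.*

*(a) The sequences $(\delta_j)$ and $(w_j)$ are tempered, $w_j\ge c\tau$, and $\delta_j\le C(m^{-1}+\tau^{2/(p+1)})$. If $|K_j|>1$, then $w_j\le C\tau$ and $t_k\le C(m\tau)^{2/d}$ on $K_j$. On $S_j$ the density of $X^\top\theta_h$ is at most $Cw_j/\delta_j$.*

*(b) For $v=\sum c_k\phi_k$ one has $\|v(X^\top\theta_h)\|^2\asymp\sum\omega_kc_k^2$ and*
$$\|v'\|+m^{-1}\|v''\|\le CN(v),\qquad N(v)\le Cm\|v\|,\qquad N(v)^2\le Cm\sum_j\frac{w_j}{\delta_j}\operatorname{var}_j(v)^2 .$$

*(c) $G_h$ is banded, with eigenvalues in $[c,C]$. If $(y_j)$ is tempered and $|E[H\,b_j(X^\top\theta_h)]|\le w_jy_j$ for all $j$, then the coefficient of $b_j$ in $\Pi_hH$ is at most $Cy_j$ in absolute value.*

### 3.2 Implications of the design

Differentiating a sieve function costs a factor $m$. Inside an expectation one such factor can be saved, because turning $\theta$ amounts to turning the ball. Let $D^h_a$ be the derivative in $x$ along the vector field
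$$x\mapsto\big(\theta_h\,\partial_a\theta_h^\top-\partial_a\theta_h\,\theta_h^\top\big)x .$$
This field is divergence free and tangent to the boundary of $B$, and $\partial_a[v(x^\top\theta_h)]=D_a^h[v(x^\top\theta_h)]$. For $v\in C^1$ and Lipschitz $H$, the divergence theorem therefore gives
$$\partial_a\int_Bv(x^\top\theta_h)H(x)\,dx=-\int_Bv(x^\top\theta_h)\,D_a^hH(x)\,dx. \tag{3.1}$$
Note that $D^0=D$, and that $h^\top D^{th}=h^\top D$ for all $t$ because $t\mapsto\theta_{th}$ is a geodesic. We also use the planar rotation $O_h$ with $O_h\theta^*=\theta_h$, which satisfies $|O_h-\mathrm{Id}|\le|h|$.

## 4 Synopsis of the tools

We rely on the following published results.

**(T1)** The restrictions of $\phi(\cdot+k)$, $0\le k<L$, to $[0,1]$ are linearly independent [15].

**(T2)** If a symmetric matrix $G$ has bounded bandwidth and eigenvalues in $[c,C]$, then $|(G^{-1})_{ij}|\le C'\mathrm e^{-c'|i-j|}$, with constants independent of its size [7].

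**(T3)** If $y_i$ are i.i.d. and $E|y_1|^k\le k!\,\mathtt v\,\mathtt b^{k-2}$ for all $k\ge2$, then $\|\sum_{i\le n}(y_i-Ey_i)\|_q\le C(\sqrt{n\mathtt vq}+\mathtt bq)$ for $q\ge2$ [4, Theorems 2.3 and 2.10]. For i.i.d. symmetric $J\times J$ matrices with $|y_i|\le\mathtt b$ and $|Ey_i^2|\le\mathtt v$, the operator norm of the centered sum obeys the same bound with probability at least $1-2J\mathrm e^{-q}$ [18, Theorem 1.4].

**(T4)** Suppose that the conditional variances of a martingale difference array sum to $\mathtt v+o_P(1)$, with $\mathtt v$ constant, and that its fourth moments sum to $o(1)$. Then its row sums converge weakly to $\mathcal N(0,\mathtt v)$ [10, Corollary 3.1].

**(T5)** A continuous Gaussian process on $\mathbb R^d$ whose increments between distinct points have positive variance has almost surely at most one maximizer [13, Lemma 2.6].

## 5 Derivation of the main results

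### 5.1 The expected contrast and the random terms

The four lemmas of this subsection are proved in Section 6. Put $\bar a=m^{-\alpha}+\tau$, and note that $m\bar a\to0$ as $m\to\infty$.

**Lemma 5.1.** *We have $\|f-f_0\|_\infty\le C\max_j\delta_j$, $N(f_0)\le C$, and*
$$\|f-f_0\|_1\le C\bar a,\qquad \|f'-f_0'\|\le C(m^{-\beta}+\sqrt{m\tau}).$$
*If $e=0$, then $|\nabla R_m(0)|\le C(m^{-\alpha-\beta}+\tau)$.*

**Lemma 5.2.** *(a) For all $h$ and $0\le k\le3$, the coefficients of $\partial^kf_h$ and the norm $|\partial^kG_h^{-1}|$ are at most $Cm^{(k-1)_+}$. Moreover $\|\partial^kF_h\|_\infty\le Cm^k$ and $\|F_h-F_0\|\le C|h|$.*

*(b) For $|h|\le1/m$,*
$$\|\partial F_h\|+|\partial^2R_m(h)|\le C,\qquad \|\partial^2F_h\|+|\partial^3R_m(h)|\le Cm .$$

*(c) On $\mathcal H$ one has $R_m(h)-R_m(0)\ge c|h|^2-C\bar a|h|$.*

*(d) As $m\to\infty$ and $h\to0$, at arbitrary relative speed, $\|\nabla F_0-\dot F\|\to0$ and*
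$$R_m(h)-R_m(0)-h^\top\nabla R_m(0)=h^\top Ih+o(|h|^2).$$

Add the inequalities (c) at $h$ and $-h$, where $|h|=\epsilon/m$. By (b), the smallest eigenvalue of $\nabla^2R_m(0)$ is at least $2c-Cm\bar a/\epsilon-C\epsilon$. Choosing first $\epsilon$ small and then $m$ large, we find $c_0\in(0,1)$ with
$$\nabla^2R_m(h)\ge c\,\mathrm{Id}\qquad\text{for }|h|\le c_0/m. \tag{5.1}$$
By (c), every minimizer of $R_m$ satisfies $|h^*|\le C\bar a$. Hence $h^*$ is unique, $\nabla R_m(h^*)=0$, and the eigenvalues of $I_m$ lie in $[c,C]$. In particular $\xi_m$ is centered. Since $m|h^*|\to0$, parts (b) and (d) also give
$$I_m\to I>0,\qquad \|\nabla F_{h^*}-\dot F\|\to0. \tag{5.2}$$

Now let $Z_h=n^{-1/2}\sum_iz_i(h)$, let $\hat G_h$ be the empirical version of $G_h$, and put
$$M(h)=n^{-1/2}\sum_i\big\{(Y_i-F_h(X_i))^2-\sigma^2-R_m(h)\big\}.$$
If $\hat G_h$ is invertible, regressing $Y_i-F_h(X_i)$ on $\psi_h(X_i)$ gives the identity
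$$2\breve L(\theta_h)=-n\sigma^2-nR_m(h)-\sqrt n\,M(h)+W(h)+T(h), \tag{5.3}$$
where $T(h)=Z_h^\top\hat G_h^{-1}Z_h-W(h)$.

**Lemma 5.3.** *Let $\mathtt x\ge1$, $\ell\le m$ and $m^2\ell\le n$. With probability at least $1-\mathrm e^{-\mathtt x}$, the bounds on $\xi_m$ and $\chi_m$ in Proposition 2.1 hold, and for all $|h|\le\pi$*
$$|\hat G_h^{-1}|\le C,\qquad |Z_h|\le C\sqrt m,\qquad |\nabla T(h)|\le Cm^{4/3}\sqrt\ell,$$
$$|\partial^kW(h)|\le Cm^{k+1/2}\sqrt\ell\quad(k\le2),\qquad |M(h)-M(0)|\le C\big(\sqrt\ell\,|h|+\ell/\sqrt n\big).$$
*On the same event, $|\partial^2M(h)|\le Cm\sqrt\ell$ for $|h|\le1/m$.*

**Remark 5.1.** On this event $\breve L$ is continuous, so $\tilde\theta$ exists. The fitted coefficients of the $b_j$ differ from those of $f_h$ by at most $C\sqrt{m/(n\tau)}\le C$. The fitted link thus has bounded $L^2(\mathbb R)$ norm, and a norm constraint of large radius as in [1] would be inactive.

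**Lemma 5.4.** *Let $m\to\infty$ and $\mathbb W_n(s)=m^{-1/2}W(s/m)$. Then*
$$\sup_s\frac{|\mathbb W_n(s)|}{1+|s|}=O_P(1),\qquad \sup_{|s|\le1}|\nabla^2\mathbb W_n(s)|=O_P(1).$$
*The pair $(I_m^{1/2}\xi_m,\mathbb W_n)$ converges weakly, with the $C^1$ topology on every ball, to a pair of independent elements distributed as $\mathcal N(0,\Sigma)$ and $\mathbb W$. Furthermore $\Sigma>0$, $\operatorname{Cov}(\frac12\nabla\mathbb W(0))=\Gamma>0$, and $\mathcal C(s)<\mathcal C(0)$ for $s\ne0$.*

### 5.2 Large deviations

We work on the event of Lemma 5.3. Insert $\breve L(\tilde\theta)\ge\breve L(\theta^*)$ into (5.3), apply Lemma 5.2(c), and multiply by $m^2/n$. For $y=m|\tilde h|$ this gives
$$cy^2\le C\Big(m\bar a+m\sqrt{\frac\ell n}+\frac{m^{7/3}\sqrt\ell}n\Big)y+C\frac{m^2\ell}n+\frac{m^2}n\big|W(\tilde h)-W(0)\big|. \tag{5.4}$$
Under (2.1) we have $m^2\ell\le m^{5/2}\sqrt\ell\le n/C_0$, and the last term is at most $C/C_0$. So $m|\tilde h|$ is as small as we please when $C_0$ is large.

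### 5.3 Proof of the finite sample expansions

Let $t=\sqrt n(h-h^*)$, $\Lambda(t)=\breve L(\theta_h,\theta_m^*)$ and $\varsigma=I_m^{1/2}(\xi_m+\chi_m)$. Put $W_2=\sup_{|h|\le1/m}|\nabla^2W(h)|$. Differentiate (5.3), and expand $\nabla R_m$, $\nabla M$ and $\nabla W$ around $h^*$. For $|h|\le1/m$ we obtain
$$\big|\nabla_t\Lambda(t)-\varsigma+I_mt\big|\le Cm^{4/3}\sqrt{\frac\ell n}+C\Big(m\sqrt{\frac\ell n}+\frac{W_2}n+\frac{m|t|}{\sqrt n}\Big)|t|. \tag{5.5}$$

At $\tilde t=\sqrt n(\tilde h-h^*)$ the gradient vanishes, and the bracket is small by Section 5.2. Therefore
$$|\tilde t|\le C\big(|\varsigma|+m^{4/3}\sqrt{\ell/n}\big)\le Cr\sqrt\ell .$$
As $W_2/n\le Cmr\sqrt{\ell/n}$, the right side of (5.5) is at most a constant multiple of $(m^{4/3}\sqrt\ell+m\ell r^2)/\sqrt n$ on the segment $[0,\tilde t]$. Evaluation at $\tilde t$ gives (2.2). Integration along the segment gives
$$\Big|2\Lambda(\tilde t)-|\xi_m+\chi_m|^2+\big|I_m^{1/2}\tilde t-\xi_m-\chi_m\big|^2\Big|\le C\Diamond|\tilde t|,$$
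which with (2.2) proves (2.3).

If $\log^3n\le m\le n^{1/3}$, then $r^2\le2$. Since $\mathtt x\le m$, also $m^{4/3}\sqrt\ell+m\ell\le Cm^{3/2}\sqrt{\mathtt x}$. This completes the proof of Proposition 2.1. ∎

### 5.4 Bounding the sieve bias

Letting $h\to0$ in Lemma 5.2(c) shows that $|\nabla R_m(0)|\le C\bar a$. Together with Lemma 5.1 and (5.1), this gives
$$|h^*|\le C|\nabla R_m(0)|\le C(a(m)+\tau).$$
The direction $\theta^*$ corresponds to $t^\circ=-\sqrt n\,h^*$, and $\breve L(\tilde\theta,\theta^*)=\Lambda(\tilde t)-\Lambda(t^\circ)$. By (5.5),
$$|\Lambda(t^\circ)|\le C|t^\circ|\big(|\varsigma|+|t^\circ|+\Diamond\big).$$
Since $\sqrt n\,\tau\le\Diamond$, Proposition 2.2 follows. ∎

### 5.5 Proof of the limit theorems

Take $\mathtt x=\log n$. By Lemma 5.4, the last term in (5.4) is $O_P(m^{5/2}/n)(1+y)$. The other coefficients on the right of (5.4) tend to zero. Hence $m\tilde h=O_P(1)$, and $m\tilde h=o_P(1)$ if $m=o(n^{2/5})$.

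*Proof of Proposition 2.3.* We have $\sqrt{n/m^3}\,I_m^{1/2}\chi_m=\frac12\nabla\mathbb W_n(mh^*)$ and $mh^*\to0$. Lemma 5.4 gives
$$\big(I_m^{1/2}\xi_m,\ \sqrt{n/m^3}\,I_m^{1/2}\chi_m\big)\Rightarrow\mathcal N(0,\Sigma)\otimes\mathcal N(0,\Gamma), \tag{5.6}$$
so $\varsigma=O_P(r)$. The same lemma gives $W_2=O_P(m^{5/2})$. Thus the bracket in (5.5) is $o_P(1)$ on the segments $[0,\tilde t]$ and $[0,t^\circ]$, while the first term is $o(\sqrt{m^3/n})$. As before, and using (5.2),
$$I_m\tilde t=\varsigma+o_P(r),\qquad 2\Lambda(\tilde t)=\tilde t^\top I\tilde t+o_P(r^2). \tag{5.7}$$

It suffices to consider subsequences along which $m^3/n$ converges in $[0,\infty]$. If the limit is infinite, (2.4) follows from (5.6) and (5.7). If it is finite, (2.4) follows from (5.6) and (2.2), because then $\Diamond=o(\sqrt{m^3/n})$. Under the additional assumption, $t^\circ=o(r)$ and $\Lambda(t^\circ)=o_P(r^2)$, which yields (2.5). ∎

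*Proof of Proposition 2.4.* By (5.3), Lemma 5.2(d), Lemma 5.3 and $m\nabla R_m(0)\to0$,
$$\frac{m^2}n\,2\breve L(\theta_{s/m},\theta^*)=\kappa\big(\mathbb W_n(s)-\mathbb W_n(0)\big)-s^\top Is+o_P(1)$$
uniformly on balls. The field $\mathbb W$ inherits at most linear growth from $\mathbb W_n$, so the limit function attains its maximum. The maximizer is unique by (T5) and $\mathcal C(s)<\mathcal C(0)$. Since $\nabla\mathbb W(0)\ne0$ almost surely, $\hat s\ne0$ and $\hat\Lambda>0$. As $m\tilde h$ is tight, the continuous mapping theorem, applied on a large ball, gives joint convergence of maximizer and maximum.

Here $r^2\asymp n/m^2$, so vectors $\eta_n$ as in the statement would force $\hat\Lambda=\hat s^\top I\hat s$ almost surely. Fix $s_0\ne0$ and write
$$\mathbb W(s)=\vartheta\,\mathcal C(s-s_0)+\mathbb W^\circ(s),\qquad \vartheta=\mathbb W(s_0)/\mathcal C(0).$$
Then $\mathbb W^\circ$ is independent of $\vartheta$, grows at most linearly, and vanishes at $s_0$. For $\vartheta>0$, comparing $\hat s$ with $s_0$ gives
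$$\kappa\mathbb W^\circ(\hat s)-\hat s^\top I\hat s\ge-s_0^\top Is_0 .$$
This bounds $|\hat s|$ in terms of $\mathbb W^\circ$ alone. On the other hand,
$$\hat\Lambda\ge\kappa\vartheta\big(\mathcal C(0)-\mathcal C(s_0)\big)-\kappa\mathbb W^\circ(0)-s_0^\top Is_0 .$$
Since $\vartheta$ is a nondegenerate Gaussian variable, $\hat\Lambda>\hat s^\top I\hat s$ with positive probability. ∎

*Proof of Corollary 2.5.* The bias condition makes $m$ grow polynomially, so sufficiency follows from (2.5). If $m^3/n\to c\in(0,\infty)$ along a subsequence, the limit covariance is $I^{-1}(\Sigma+c\Gamma)I^{-1}$. For $e=0$ the limit of $2\breve L(\tilde\theta,\theta^*)$ then has mean $\sigma^2d+c\operatorname{tr}(I^{-1}\Gamma)>\sigma^2d$. If $m^3/n\to\infty$ along a subsequence, both $\sqrt n|\tilde h|$ and $\breve L(\tilde\theta,\theta^*)$ diverge in probability along it, by Propositions 2.3 and 2.4. ∎

## 6 Proofs

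### 6.1 Proof of Remark 2.1

Write $\theta^*=\cos\varphi\,\theta+\sin\varphi\,\nu$ with a unit vector $\nu\perp\theta$. On $\Theta$ the angle $\varphi\ge0$ stays away from $\pi$. The density of $(X^\top\theta,X^\top\nu)$ is at least a constant times $k(s,t)=(1-s^2-t^2)_+^p$. For $e=0$ this implies
$$R(\theta)\ge c\iiint\big(f(s\cos\varphi+t\sin\varphi)-f(s\cos\varphi+t'\sin\varphi)\big)^2k(s,t)k(s,t')\,ds\,dt\,dt'.$$
The integral is continuous in $\varphi$. It is positive on $(0,\pi)$, since otherwise $f$ would be locally constant. Divided by $\varphi^2$, it tends to $\iiint f'(s)^2(t-t')^2k(s,t)k(s,t')>0$ as $\varphi\to0$. ∎

### 6.2 Proof of Lemma 3.1

(a) The density of $X^\top\theta_h$ is comparable to $(1-|u|)^{d/2}$. Let $\bar t_j=\max_{k\in K_j}t_k$. Near the value $mt$, consecutive terms of the sequence $\lambda i^{2/(p+1)}$ differ by an amount of order $m\tau t^{-d/2}$. Where they differ by at most one, every integer is a cut point. Hence
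$$\delta_j\asymp m^{-1}+\tau\bar t_j^{-d/2},\qquad w_j\asymp\delta_j\bar t_j^{d/2}\asymp m^{-1}\bar t_j^{d/2}+\tau,$$
and $|K_j|>1$ forces $\bar t_j^{d/2}\le Cm\tau$. This includes the two outer blocks, whose cardinality is of order $\lambda$. It also holds for $\lambda\le1$, because then $\tau t_k^{-d/2}\le1/m$.

Clearly $\delta_j\le C\bar t_j$, so $\delta_j^{(p+1)/2}\le C\tau$ when $|K_j|>1$. Every block with $\bar t_i\ge\bar t_j$ has $\delta_i\le C\delta_j\le C\bar t_j$. Summing these widths gives $\bar t_i\le C(1+|i-j|)\bar t_j$, and (a) follows.

(b) On a cell $[l/m,(l+1)/m]\subset[-1,1]$, put $y=mu-l$. The density lies between $c\,t_l^{d/2}(y(1-y))^{d/2}$ and $Ct_l^{d/2}$. By (T1), the cell contributes to $\|v(X^\top\theta_h)\|^2$ an amount comparable to $\sum_{l-L<k\le l}\omega_kc_k^2$. Summation over $l$ gives the norm equivalence.

Since $\sum_k\phi_k=1$, on the same cell
$$|v^{(i)}|\le Cm^i\sum_{l-L<k<l}|c_{k+1}-c_k|,\qquad i=1,2. \tag{6.1}$$
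The other claims follow from this, from $\omega_{k+1}\asymp\omega_k$, and from $\max_{k\in K_j}\omega_k\le Cw_j/(m\delta_j)$.

(c) The bounded overlap of the $S_j$ makes $G_h$ banded, and (b) bounds its eigenvalues. By (T2), the coefficient in question is at most $C\sum_i\mathrm e^{-c|i-j|}(w_i/w_j)^{1/2}y_i\le Cy_j$. ∎

### 6.3 Proof of Lemma 5.1

The kernel of $P_m$ reproduces affine functions and vanishes at distance more than $L/m$ from the diagonal. It is bounded by $Cm$, and its derivative by $Cm^2$. Hence the $L^2(\mathbb R)$ norms of $H-P_mH$ and of $f'-(P_mf)'$ are bounded by a constant times the $L^2$ moduli of continuity, at $L/m$, of $H$ and of $f'$. The latter modulus is $O(m^{-\beta})$.

Consecutive coefficients of $P_mf$ differ by $O(1/m)$, and $\|f-P_mf\|_\infty\le C/m$. Let $\bar f\in\mathcal V_m$ arise from $P_mf$ by replacing the coefficients in each block by one of them. Then $|f-\bar f|\le C\delta_j$ on $S_j$. Applying Lemma 3.1(c) to $f_0-\bar f=\Pi_0(f-\bar f)$ gives the bound on $\|f-f_0\|_\infty$, and also $\operatorname{var}_j(f_0)\le C\delta_j$. Consequently
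$$N(f_0)^2\le Cm\sum_jw_j\delta_j\le C(1+m\tau).$$

Put $\Delta=P_mf-\bar f$ and decompose
$$f-f_0=\rho_1+\rho_2,\qquad \rho_1=(1-\Pi_0)(f-P_mf),\qquad \rho_2=(1-\Pi_0)\Delta .$$
Then $\|\rho_1\|\le Cm^{-\alpha}$, and Lemma 3.1(b) gives $\|\rho_1'\|\le C(m^{-\beta}+m^{1-\alpha})\le Cm^{-\beta}$.

The coefficients of $\Delta$ vanish on one-element blocks, and $w_j\asymp\tau$ on all other blocks and their neighbours. With the tempered sequence $y_j=\tau\delta_j/w_j$, the coefficients of $\Delta$ on $K_j$ and $\operatorname{var}_j(\Delta)$ are therefore $O(y_j)$. By Lemma 3.1(c) the same is true of $\rho_2$. By (6.1), $\int_{S_j\cap[-1,1]}|f_0'|\le C\delta_j$. Since $\sum\delta_j\le C$, we conclude that
$$\|\rho_2\|_1+\|\rho_2f_0'\|_1\le C\sum_jw_jy_j\le C\tau,\qquad \|\rho_2'\|^2\le Cm\sum_j\frac{w_j}{\delta_j}y_j^2\le Cm\tau. \tag{6.2}$$
This proves all claims except the last.

Let $e=0$ and $\mu(u)=E[X_\perp\mid U=u]$. Then $\nabla R_m(0)=-2E[(\rho_1+\rho_2)f_0'\mu]$. We first check that $\mu$ is Lipschitz. With $\varrho=\sqrt{1-u^2}$ we have $\mu(u)=\varrho\,\mu_0(u,\varrho)$, where
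$$\mu_0(u,\varrho)=\int_{|y|\le1}y\,p_X(u,\varrho y)\,dy\Big/\int_{|y|\le1}p_X(u,\varrho y)\,dy .$$
The function $\mu_0$ is Lipschitz and vanishes for $\varrho=0$. As $|\varrho\varrho'|\le1$, it follows that $|\mu'|\le C$.

Extend $\mu$ by zero. Then $H=f'\mu$ is bounded, and $\|H-P_mH\|\le Cm^{-\beta}$. Delete the coefficients of $P_mH$ on all blocks with $|K_j|>1$. This gives a function with components in $\mathcal V_m$, at distance at most $C\sqrt{m\tau}$ from $P_mH$. Since $\rho_1$ is orthogonal to $\mathcal V_m$,
$$|E[\rho_1f_0'\mu]|\le Cm^{-\alpha}\big(m^{-\beta}+\sqrt{m\tau}\big)\le C\big(m^{-\alpha-\beta}+m^{1-2\alpha}+\tau\big).$$
Now use $2\alpha-1\ge\alpha+\beta$ and (6.2). ∎

### 6.4 Proof of Lemma 5.2

(a) The coefficients $c_h$ of $f_h$ solve $\bar G_hc_h=\bar s_h$, where
$$(\bar G_h)_{ji}=w_j^{-1}E[(b_jb_i)(X^\top\theta_h)],\qquad (\bar s_h)_j=w_j^{-1}E[g\,b_j(X^\top\theta_h)].$$
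By Lemma 3.1(c), $\bar G_h^{-1}$ is bounded in the maximum norm. Apply (3.1) once, and let further derivatives fall under the integral. This shows that for $1\le k\le3$ all entries of $\partial^k\bar s_h$ and of the banded matrices $\partial^k\bar G_h$ and $\partial^kG_h$ are $O(m^{k-1})$. The Leibniz rule then gives the bounds on $\partial^kc_h$ and $\partial^kG_h^{-1}$, and the chain rule gives those on $\partial^kF_h$. Finally,
$$F_h-F_0=\int_0^1(h^\top\nabla f_{th})(x^\top\theta_h)\,dt+\int_0^1f_0'(x^\top\theta_{th})\,x^\top\tfrac d{dt}\theta_{th}\,dt, \tag{6.3}$$
and this has norm $O(|h|)$ because $N(f_0)\le C$.

(b) For $|h|\le1/m$ we have $N(f_h)\le N(f_0)+Cm\|f_h-f_0\|\le C$. Hence
$$\|f_h'\|+\|\partial f_h\|\le C,\qquad \|f_h''\|+\|(\partial f_h)'\|+\|\partial^2f_h\|\le Cm,$$
which bounds $\partial F_h$ and $\partial^2F_h$. As $f_h$ is a minimizer, it may be held fixed when $R_m$ is differentiated once. So (3.1) yields
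$$\partial_aR_m(h)=\int_B\big\{2F_h\,D_a^h(gp_X)-F_h^2\,D_a^hp_X\big\}\,dx. \tag{6.4}$$
The coefficients of $D_a^h$ are smooth in $h$. Two further differentiations therefore prove (b).

(c) Let $f^{(h)}=E[g\mid X^\top\theta_h=\cdot]$. Substitute $x\mapsto O_hx$ in the integrals over slices of $B$. Since $g$ and $\log p_X$ are Lipschitz, $\|f^{(h)}-f\|_\infty\le C|h|$, and the densities of $X^\top\theta_h$ and $U$ have ratio $1+O(|h|)$. Therefore
$$R_m(h)-R(\theta_h)\ge(1-C|h|)_+\,\|(1-\Pi_0)f^{(h)}\|^2,$$
and
$$\|(1-\Pi_0)f^{(h)}\|^2\ge\|f-f_0\|^2+2E\big[(f-f_0)(f^{(h)}-f)\big]\ge\|f-f_0\|^2-C\bar a|h| .$$
Moreover $R_m(0)-R(\theta^*)=\|f-f_0\|^2\le C\bar a$. It follows that
$$R_m(h)-R_m(0)\ge R(\theta_h)-R(\theta^*)-C\bar a|h|,$$
and (model bias) gives the claim.

(d) Differentiating the normal equations with (3.1) gives
$$\nabla f_h=-\Pi_h\big[D^hg+(g-F_h)D^h\log p_X\big].$$
The bracket tends to $\zeta$ in $L^\infty$, by Lemma 5.1 and (a). After the substitution $x\mapsto O_hx$, the function $\Pi_h\zeta$ becomes the projection of $\zeta\circ O_h$ onto $\{v(U):v\in\mathcal V_m\}$, for a weight whose ratio to $p_X$ is $1+O(|h|)$. Hence
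$$\|\Pi_h\zeta-\Pi_0\zeta\|\le C\|\zeta\circ O_h-\zeta\|+C|h|\to0,$$
because rotations act continuously on $L^2(B)$. Since $\max\delta_j\to0$, the spaces $\mathcal V_m$ approximate every Lipschitz function, so $\Pi_0\zeta\to E[\zeta\mid U]$.

Thus $\nabla f_h\to-E[\zeta\mid U]$ and $f_0'\to f'$ in $L^2$. This gives $\nabla F_0\to\dot F$. With (6.3) and the continuity of rotations it also gives $\|F_h-F_0-h^\top\dot F\|=o(|h|)$. Integrating (6.4) along $t\mapsto th$ and using $h^\top D^{th}=h^\top D$, we get
$$R_m(h)-R_m(0)-h^\top\nabla R_m(0)=\int_0^1\!\!\int_B(F_{th}-F_0)\,h^\top\big\{2D(gp_X)-(F_{th}+F_0)Dp_X\big\}\,dx\,dt .$$
The expression in braces tends to $2\zeta p_X$ in $L^\infty$. So the right side equals $h^\top Ih+o(|h|^2)$. ∎

### 6.5 Proof of Lemma 5.3

*Moment bounds.* Put $\Psi_h^2=\sum_jw_j^{-1}1\{X^\top\theta_h\in S_j\}$. By Lemma 3.1(a), $\Psi_h^2\le C/\tau$ and $E\Psi_h^2\le Cm$.

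For $k\le3$, the $j$th coordinate of $m^{-k}\partial^kz_1(h)$ is at most $C(1+|\varepsilon_1|)w_j^{-1/2}1\{X_1^\top\theta_h\in S_j\}$ in absolute value. This vector is centered, because $Ez_1(h)=0$ for every $h$. Its inner product with a unit vector $v$ satisfies (T3) with $\mathtt v=C$ and $\mathtt b=C\tau^{-1/2}$. Hence, for $2\le q\le n\tau=m^{4/3}$ and any $\mathcal S\subset\{1,\dots,n\}$,
$$\Big\|n^{-1/2}\sum_{i\in\mathcal S}v^\top\partial^kz_i\Big\|_q\le Cm^k\sqrt q,\qquad \Big\|n^{-1/2}\sum_{i\in\mathcal S}\partial^kz_i\Big\|_q\le Cm^k\sqrt{m+q}. \tag{6.5}$$
The second bound follows from the first, taken at exponent $\max(m,q)$, and a $\frac12$-net of the unit sphere with at most $5^J$ points.

A sum over $i\ne j$ equals four times the average, over all subsets $\mathcal S$, of the sum over $i\in\mathcal S$, $j\notin\mathcal S$. Apply this standard decoupling to each term in the Leibniz expansion of $\partial^kW$. Condition on the observations outside $\mathcal S$ and use the two bounds (6.5) in turn. This gives
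$$\|\partial^kW(h)\|_q\le Cm^k\sqrt{q(m+q)},\qquad k\le3,\ h\in\mathbb R^d. \tag{6.6}$$

*Uniformity.* Each bound below is first obtained at fixed $h$, with exceptional probability $\mathrm e^{-C\ell}$ for a large $C$. For moment bounds this is Markov's inequality with $q=C\ell$. Outside an event of the same size, $\max_i|\varepsilon_i|\le C'\ell$. All the functions concerned are then Lipschitz in $h$ with a constant polynomial in $n$. A net of polynomial cardinality therefore makes the bounds uniform.

In this way (6.5) and (6.6) give the claims on $W$, and $|\partial^kZ_h|\le Cm^{k+1/2}$ for $k\le1$. The claims on $M$ follow from (T3) and Lemma 5.2. For $M(h)-M(0)$ take $\mathtt v=C|h|^2$ and $\mathtt b=C$. For $\partial^2M$ take $\mathtt v=Cm^2$ and $\mathtt b=Cm^2$, and use $m^2\ell\le n$.

No net is needed for the two scores, so there we take $q=C\mathtt x$. For $\chi_m$ use (6.6), and for $\xi_m$ use (T3) with $\mathtt v=C$ and $\mathtt b=Cm$.

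*The remainder.* Write $T=T_1+T_2$, where
$$T_1=Z_h^\top(\hat G_h^{-1}-G_h^{-1})Z_h,\qquad T_2=\frac1n\sum_iz_i^\top G_h^{-1}z_i .$$
For $k\le1$, the matrices $m^{-k}\partial^k(\psi_h\psi_h^\top)$ satisfy (T3) with $\mathtt v=\mathtt b=C/\tau$. So
$$|\partial^k(\hat G_h-G_h)|\le Cm^{k-2/3}\sqrt\ell .$$
For $k=0$ this is $O(m^{-1/6})$, whence $|\hat G_h^{-1}|\le C$. The displayed bound then also holds for $\partial^k(\hat G_h^{-1}-G_h^{-1})$. It follows that $|\nabla T_1|\le Cm^{4/3}\sqrt\ell$.

Next write $\psi_h^\top G_h^{-1}\psi_h=k_h(x^\top\theta_h)$, so that
$$ET_2=\sigma^2J+\int_B(g-F_h)^2\,k_h(x^\top\theta_h)\,p_X\,dx .$$
Expanding the square gives three integrals of the form $\int v_h(x^\top\theta_h)H\,dx$, with $H=g^ip_X$ and $v_h=f_h^{2-i}k_h$. By Lemma 5.2(a), $|v_h|+|\partial v_h|$ evaluated at $X^\top\theta_h$ is at most $C\Psi_h^2$. So (3.1) gives $|\nabla ET_2|\le Cm$.

The summands of $\partial T_2$ are bounded by $Cm(1+|\varepsilon_i|)^2\Psi_h^2$. Truncation at $|\varepsilon_i|\le C'\ell$ changes their mean by at most one. The truncated summands satisfy (T3) with $\mathtt v=Cm^3/\tau$ and $\mathtt b=Cm\ell/\tau$. Since $\ell\le m$,
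$$|\nabla T_2|\le C\big(m+m^{5/6}\sqrt\ell+m^{-1/3}\ell^2\big)\le Cm^{4/3}\sqrt\ell. \qquad ∎$$

### 6.6 Proof of Lemma 5.4

*Tightness.* Fix $q>\max(d,2)$. By (6.6), all derivatives of $\mathbb W_n$ up to order three are bounded in $L^q(P)$, uniformly in $s$. By the Sobolev inequality, the suprema over any unit cube of the derivatives up to order two are bounded in $L^q(P)$ as well. This gives tightness in $C^1$ on balls and the bound on the Hessian. The growth bound follows from $\sum_{s\in\mathbb Z^d}(1+|s|)^{-q}<\infty$.

*Covariance.* Fix $s,s'$ and let $\Xi=E[z_1(s/m)z_1(s'/m)^\top]$. This matrix is banded and of bounded norm, and
$$\operatorname{Cov}\big(\mathbb W_n(s),\mathbb W_n(s')\big)=\frac{2(n-1)}{nm}\operatorname{tr}\big(G_{s/m}^{-1}\,\Xi\,G_{s'/m}^{-1}\,\Xi^\top\big).$$
Let $k/m\to u\in(-1,1)$. The blocks near $k$ are eventually single indices, and we label them accordingly. Uniformly on $B$,
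$$m\,x^\top\theta_{s/m}=m\,x^\top\theta^*+s^\top x_\perp+o(1),\qquad \sigma^2+(g-F_{s/m})^2\to V .$$
Let $c(u)$ be the density of $U$ divided by $(1-|u|)^{d/2}$. The substitution $y=m\,x^\top\theta^*-k$ shows that for fixed $i,j$
$$(G_{s/m})_{k+i,k+j}\to c(u)\,1\{i=j\},$$
$$\Xi_{k,k+j}\to c(u)\,E\big[VA\big(j+(s-s')^\top X_\perp\big)\mid U=u\big].$$
Since $G_{s/m}$ is banded with bounded inverse, its inverse acts on each coordinate vector near $k$ as multiplication by $1/c(u)$, up to $o(1)$ in norm. The same holds at $s'$. So the $k$th diagonal entry of the product inside the trace tends to
$$\sum_j\Big(E\big[VA\big(j+(s-s')^\top X_\perp\big)\mid U=u\big]\Big)^2 .$$
All diagonal entries are bounded, and only $o(m)$ indices are tied. By bounded convergence the covariance tends to $\mathcal C(s-s')$.

*Normality.* We adapt the martingale argument of Hall [9]. With $o_i=(X_i,Y_i)$, a linear combination of $I_m^{1/2}\xi_m$ and finitely many values of $\mathbb W_n$ has the form
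$$\sum_{i=1}^n\Big\{n^{-1/2}\gamma(o_i)+\frac2n\sum_{j<i}H(o_i,o_j)\Big\}.$$
Here $\gamma$ is centered and $E\gamma^4\le Cm^2$. By (5.2), $E\gamma^2$ converges to the corresponding quadratic form in $\Sigma$.

The kernel $H$ is symmetric and centered in each argument. Its integral operator has rank $O(m)$ and norm $O(m^{-1/2})$. Let $H_2(o,o')=E[H(o_1,o)H(o_1,o')]$. Then
$$\|H\gamma\|^2+EH_2(o_1,o_2)^2\le\frac Cm,\qquad EH_2(o_1,o_1)^2\le\frac C{m^2}\sup_hE|z_1(h)|^4\le\frac C{m\tau}.$$
The expressions in braces are martingale differences. Their conditional variances sum to
$$E\gamma^2+\frac4{n^{3/2}}\sum_j(n-j)(H\gamma)(o_j)+\frac4{n^2}\sum_{j,k}\big(n-\max(j,k)\big)H_2(o_j,o_k).$$
This sum has mean $E\gamma^2+2(1-1/n)EH^2$ and variance $O(m^{-1}+(nm\tau)^{-1})$. By (6.5) with $q=4$, applied conditionally on $o_i$, the fourth moments sum to $O(m^2/n+(nm\tau)^{-1})$. Both orders tend to zero. So (T4) gives the finite-dimensional convergence, including the asserted independence.

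*Nondegeneracy.* For $v\ne0$ we have $E[(v^\top\dot F)(v^\top\zeta)]=v^\top Iv>0$. Hence $v^\top\dot F\ne0$ in $L^2$, and $\Sigma>0$.

Since $A(k)=1\{k=0\}$ and $A''(0)=-\|\phi'\|_{L^2}^2$, differentiation gives $-\frac14\nabla^2\mathcal C(0)=\Gamma$. Bessel's inequality yields $\sum_kA'(k)^2\le\|\phi'\|_{L^2}^2$, and therefore
$$\Gamma\ge\|\phi'\|_{L^2}^2\int_{-1}^1(V_0V_2-V_1V_1^\top)\,du>0 .$$
The last inequality holds because $X_\perp$ has a conditional density given $U$.

Again by Bessel's inequality, the integrand in $\mathcal C(s)$ is at most
$$\big\|E[V\phi(\cdot+s^\top X_\perp)\mid U=u]\big\|_{L^2(\mathbb R)}^2 .$$
Distinct translates of $\phi$ are distinct unit vectors, so for $s\ne0$ this is strictly less than $V_0(u)^2$. As $\mathcal C(0)=2\int V_0^2$, we obtain $\mathcal C(s)<\mathcal C(0)$. ∎
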